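\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\EE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\One}[1]{\mathbf{1}\left\{{#1}\right\}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\cF}{\mathcal{F}}

\title{Monte Carlo testing with Gibbs samplers:\\
three coordinates can destroy Type-I error control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barber and Ramdas showed that a Monte Carlo p-value is valid up to a factor of $2$, without any mixing assumption, if each copy is obtained by running a reversible Markov chain from the data for an even number of steps. We ask whether such a guarantee extends to the systematic-scan Gibbs sampler, whose individual updates each give an exactly valid test. It does not, even if $2\alpha$ is replaced by an arbitrary bound below one. We construct a strictly positive null distribution with three coordinates, and a statistic, for which three sweeps give a derandomized p-value below $0.042$ with probability arbitrarily close to one. Up to any horizon fixed before the construction, the bound on the p-value decays exponentially in the number of sweeps. The state space is finite but extremely large.

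We also prove upper bounds. For $k\geq2$ coordinates and any fixed number of sweeps, the worst-case Type-I error of the derandomized test is $\alpha^{1/k+o(1)}$. For fixed $k\geq3$, complete failure takes on the order of $\log(1/\alpha)$ sweeps. Finally, we classify all periodic update orders. After repeated updates are merged, the worst-case error over all run lengths is $O(\alpha)$ exactly when the period is a palindrome. It is $O(\sqrt\alpha)$ when the period is a concatenation of two palindromes, and it equals one in every other case.
\end{abstract}

\section{Introduction}
Suppose that we want to test whether data $X$ were drawn from a distribution $Q_0$, rejecting for large values of a real statistic $T$ chosen in advance. Given a Markov kernel $P$ that preserves $Q_0$, we can draw copies $X'_1,\dots,X'_m$ independently from $P(\cdot\mid X)$ and report
\[p_m=\frac{1+\sum_{j=1}^m\One{T(X'_j)\geq T(X)}}{m+1}.\]
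As $m\to\infty$ this converges to the derandomized p-value
\[p_\infty=\PP{T(X')\geq T(X)\mid X},\qquad X'\mid X\sim P(\cdot\mid X).\]
These p-values need not be valid, since the copies depend on the data. \citet{BR} call $P$ \emph{forward--backward} if, under the null, $X$ and $X'$ are conditionally i.i.d.\ given some third variable. Their Theorem~1 states that such a kernel satisfies
\begin{equation}\label{eqn:BR}
\PP{p_m\leq\alpha}\leq2\alpha\quad\text{for all $\alpha\in[0,1]$ and all $m\leq\infty$.}
\end{equation}
This covers an even number of steps of any reversible chain, however slowly it mixes. They also give a non-reversible chain, with a nearly deterministic drift, for which the test fails badly. For non-reversible chains they therefore propose adding steps of the reversed chain.

\subsection{Using Gibbs sampling for inference}
One of the most common non-reversible chains is the Gibbs sampler with a fixed update order. Let $Q_0$ be a distribution on a product of $k\geq2$ standard Borel spaces, and let $\pi_i$ be the kernel that redraws coordinate $i$ from its conditional distribution given the others. A \emph{scan} is a nonempty word $w=w_1\cdots w_N$ with letters in $[k]=\{1,\dots,k\}$. It defines the kernel that applies $\pi_{w_1},\dots,\pi_{w_N}$ in this order. We write $w^s$ for $s$ repetitions of $w$, so the systematic scan with $s$ \emph{sweeps} is $(12\cdots k)^s$. The worst-case Type-I error of a scan is
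\[W(w;\alpha)=\sup_{Q_0,\,T}\ \mathbb{P}_{X\sim Q_0}\{p_\infty\leq\alpha\}.\]

There is reason to hope that the Gibbs sampler needs no correction. Each $\pi_i$ is reversible, and copies drawn from $\pi_i$ alone are jointly exchangeable with $X$. Irreversibility enters only through the order in which the same few kernels are applied. One might thus expect a version of~\eqref{eqn:BR} that holds for any number of sweeps, with $2\alpha$ replaced by a function of $\alpha$ and $k$ that vanishes as $\alpha\to0$.

\subsection{Our contributions}
We show that such a function exists for $k=2$ and for no larger $k$. Theorem~\ref{thm1} gives the counterexample. Theorem~\ref{thm2} determines the exponent of $\alpha$ in the worst-case error for each fixed number of sweeps, and shows that, for fixed $k\geq3$, the counterexample uses the least possible number of sweeps up to a constant factor. Theorem~\ref{thm3} identifies exactly which periodic scans admit a guarantee that is uniform in the run length.

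\section{Theoretical guarantees and counterexamples}

\subsection{Complete failure with three coordinates}
For independent $V_1,V_2,\ldots\sim\mathrm{Unif}[0,1]$, define
\[q_{k,s}=\PP{V_1+\dots+V_{ks}\leq s}\leq\frac{s^{ks}}{(ks)!}\leq\left(\frac ek\right)^{ks}.\]

\begin{theorem}\label{thm1}
Fix $k\geq2$, a horizon $S\geq1$, and $\epsilon>0$. There are a strictly positive distribution $Q_0$ on a product of $k$ finite sets, and a statistic $T$, with the following property. If $X\sim Q_0$ and $p_\infty^{(s)}$ is the p-value for the scan $(12\cdots k)^s$, then
\[\PP{p_\infty^{(s)}\leq q_{k,s}+\epsilon\ \text{ for all }s=1,\dots,S}\geq1-\epsilon.\]
In particular, $W((12\cdots k)^s;\alpha)=1$ whenever $\alpha>q_{k,s}$.
\end{theorem}

For $k\geq3$, the number $q_{k,s}$ decays exponentially in $s$. Already
\[q_{3,3}=\frac{3^9-9\cdot2^9+36}{9!}=0.0416\ldots,\]
so three sweeps through three coordinates can make a level-$0.05$ test reject a true null almost always. Finite $m$ offers no protection, because
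\begin{equation}\label{eqn:finite_lower}
\PP{p_m=\tfrac1{m+1}\ \middle|\ X}\geq1-mp_\infty.
\end{equation}
For any $m$ and sufficiently many sweeps, $p_m$ can thus take its smallest possible value with probability close to one. Nor does it help to give each copy a random number of sweeps in $\{s,\dots,S\}$, since one example works for all of these values.

\paragraph{An explanation of the construction.}
A state consists of $k$ increasing lists of numbers, interleaved in blocks that have a random offset. The statistic is an entry near the middle. Update $i$ keeps list $i$ and redraws everything else. Using a construction of \citet{Jak}, we arrange that one list reveals almost nothing about how it was interleaved with the others, so each update produces an almost independent offset.

Now follow the position of the observed value $T(X)$ in the list currently being kept. In each sweep, this position is rounded up to a randomly shifted grid $k-1$ times and rounded down once. For $k=2$ these effects cancel on average. For $k\geq3$ the position drifts upward, and the observed value ends up above the statistic of nearly every copy.

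\subsection{Bounds for a given number of sweeps}

\begin{theorem}\label{thm2}
For all $k\geq2$, $s\geq1$ and $\alpha,\eta\in(0,1]$,
\[\min\left\{1,\ \frac{(k/e)^s}{ks}\,\alpha^{1/k}\right\}\ \leq\ W\big((12\cdots k)^s;\alpha\big)\ \leq\ \left(\frac{400k}{\eta}\right)^{2s}\alpha^{\frac1{(1+\eta)k}}.\]
The upper bound also holds for $\PP{p_m\leq\alpha}$, for every finite $m$.
\end{theorem}

For fixed $k$ and $s$, the worst-case error is therefore $\alpha^{1/k+o(1)}$ as $\alpha\to0$. The exponent is set by the number of coordinates, and does not change with the number $ks$ of updates. For fixed $k\geq3$, the smallest $s$ at which the worst-case error reaches $1/2$ is $\Theta(\log(1/\alpha))$, and the same is true of the smallest $s$ at which it reaches $1$.

\subsection{A classification of periodic scans}
Applying $\pi_i$ twice in a row is the same as applying it once. We call a scan \emph{reduced} if its adjacent letters are distinct, and call two scans \emph{equivalent} if they agree after each run of a repeated letter is merged into one letter. A \emph{palindrome} is a word equal to its reversal.

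\begin{theorem}\label{thm3}
Let $w$ be a scan on $k\geq2$ coordinates.
\begin{enumerate}
\item[(a)] If $w$ is equivalent to a palindrome, then $\sup_{s\geq1}W(w^s;\alpha)\leq2\alpha$ for all $\alpha\in(0,1]$.
\item[(b)] If $w$ is equivalent to a concatenation of two palindromes but not to a palindrome, then there are $c>0$ and $\theta<1$, depending on $w$, such that
\[c\,\alpha^\theta\leq W(w;\alpha)\leq\sup_{s\geq1}W(w^s;\alpha)\leq\sqrt{12\alpha}\quad\text{for all }\alpha\in(0,1].\]
\item[(c)] In all other cases, for each $\alpha\in(0,1]$ we have $W(w^s;\alpha)=1$ for all sufficiently large $s$.
\end{enumerate}
The upper bounds in (a) and (b) also hold for every finite $m$.
\end{theorem}

Part (a) is an instance of~\eqref{eqn:BR}. Parts (b) and (c) supply its converse: no other deterministic scan satisfies a bound $C\alpha$ over all nulls and statistics, for any constant $C$.

\section{Applications}

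\subsection{Common update orders}

\begin{example}[Two blocks]
The scan $12$ falls under case (b). Together with Theorem~\ref{thm2} at $s=1$, this gives
\[\sqrt\alpha/e\leq\sup_{s\geq1}W((12)^s;\alpha)\leq\sqrt{12\alpha}.\]
\end{example}

\begin{example}[Back-and-forth scans]
The scan $12321$ is valid up to a factor of $2$. If the last update is dropped, the period $1232$ splits into the palindromes $1$ and $232$. It falls under case (b), and no constant factor suffices.
\end{example}

\begin{example}[A frequently updated coordinate]
Suppose that coordinate $1$, such as a hyperparameter, is refreshed before each of the others. With two other coordinates, the period $1213$ falls under case (b). With three, the period $121314$ falls under case (c).
\end{example}

\subsection{Repeated stratified shuffling}
Let $Y_1,\dots,Y_n$ be i.i.d.\ from a continuous distribution on $\mathbb{R}$, and suppose that the indices are stratified in three ways, for instance by site, batch and ancestry. Shuffling within the strata of any one stratification gives a valid test \citep{HG}. Consider instead making each copy by cycling $s$ times through the three kinds of shuffle.

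The conclusion of Theorem~\ref{thm1}, with $k=3$, holds for this test for a suitable $n$, stratifications and statistic. Indeed, by continuity we may take the distribution $Q_0$ in that theorem to have rational masses. Assign $nQ_0(x)$ indices to each state $x$, and put two indices in the same stratum of type $i$ if their states agree outside coordinate $i$. A shuffle moves the largest observation to a uniform index in its stratum. The state containing the largest observation thus follows the stationary Gibbs sampler, and we apply $T$ to this state.

\section{Proofs of main results}

\subsection{Preliminaries}
Throughout the proofs, $X_t$ denotes the state after $t$ updates, with $X_0$ drawn from the stationary distribution, and $i_t$ denotes the letter used in update $t$.

\subsubsection{Finitely many copies}
The following observation, a version of which appears in the appendix of \citet{BR}, lets us restrict attention to $m=\infty$.

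\begin{lemma}\label{lem:finite}
If $\PP{p_\infty\leq\alpha}\leq F(\alpha)$ on $[0,1]$ for a concave nondecreasing $F$, then the same bound holds for $p_m$.
\end{lemma}
\begin{proof}
Let $j=\lfloor\alpha(m+1)\rfloor$. The cases $j=0$ and $j=m+1$ are trivial. Otherwise, let $V_{(j)}$ be the $j$th smallest of $m$ independent uniforms, independent of $X$. By Jensen's inequality,
\[\PP{p_m\leq\alpha}=\PP{p_\infty<V_{(j)}}\leq\EE{F(V_{(j)})}\leq F\big(\tfrac j{m+1}\big)\leq F(\alpha).\qedhere\]
\end{proof}

\subsubsection{Partition systems}
A \emph{partition system} is a finite set $\Omega$ with a strictly positive distribution $\mu$ and $k$ partitions. We call the parts of the $i$th partition \emph{$i$-cells}. Update $i$ redraws the state from $\mu$ conditioned on its current $i$-cell. The product of two systems has the product measure and product cells, so its two factors evolve independently. We will build our examples as partition systems, which is justified by the next lemma (proved in Appendix~\ref{app:coords}).

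\begin{lemma}\label{lem:coords}
For any partition system with $k\geq2$, there are a distribution $Q_0$ on a product of $k$ finite sets and a map $\psi$ from its support to $\Omega$ such that $\psi$ sends $Q_0$ to $\mu$, and sends $\pi_i(\cdot\mid x)$ to the law of update $i$ from $\psi(x)$, for every $i$ and every $x$ in the support.
\end{lemma}

Consequently, for every scan, the p-value of $T\circ\psi$ at $x$ equals the p-value of $T$ at $\psi(x)$.

\subsubsection{Attaching an increasing sequence to a system}
For an increasing vector $z=(z_1,\dots,z_M)$ and $I\subseteq[M]$, let $z_I$ be the increasing tuple of the values $z_j$ with $j\in I$. This tuple does not record $I$. We use the following theorem of \citet{Jak}, which is also stated as Theorem~10 in the arXiv version of \citet{JSC}.

\begin{fact}\label{fact:jak}
For every $M\geq1$ and $\delta>0$, there is a random vector of integers $Z_1<\dots<Z_M$, taking finitely many values, such that $\dtv(Z_I,Z_J)\leq\delta$ for all $I,J\subseteq[M]$ with $|I|=|J|$.
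\end{fact}

Take a partition system $(\Omega,\mu)$, called the \emph{base}. For each $i$ and $\omega$, choose a set $I_i(\omega)\subseteq[M]$ whose size is constant on each $i$-cell. The \emph{lifted system} has states $(\omega,Z)$, where $\omega\sim\mu$ and $Z$ is an independent vector as in Fact~\ref{fact:jak}. Two states $(\omega,z)$ and $(\omega',z')$ share an $i$-cell if $\omega$ and $\omega'$ do and
\[z_{I_i(\omega)}=z'_{I_i(\omega')}.\]
We say that update $i$ \emph{retains} this tuple.

\begin{lemma}\label{lem:lift}
Run a scan of length $N$ on the lifted system, and let $\omega_t$ be the base component of $X_t$. Let $\Delta(X_0)$ be the total variation distance between the law of $(\omega_1,\dots,\omega_N)$ given $X_0$ and the law of the base chain started at $\omega_0$. Then $\EE{\Delta(X_0)}\leq N\delta$.
\end{lemma}
\begin{proof}
For a stationary state $X=(\omega,Z)$, let $C$ be the $i$-cell of $\omega$ and let $Y=Z_{I_i(\omega)}$. Given $(C,Y)=(c,y)$, the lifted update first draws $\omega'$ from the law of $\omega$ given $(C,Y)=(c,y)$. It then draws $Z'$ from the law of $Z$ given $Z_{I_i(\omega')}=y$. Define a modified update that draws $\omega'$ from the law of $\omega$ given $C=c$, and then draws $Z'$ in the same way (arbitrarily if the conditioning event is null).

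The expected total variation distance between these two updates from $X$ is at most
\[\EE{\dtv\big(\mathrm{law}(\omega\mid C,Y),\,\mathrm{law}(\omega\mid C)\big)}
=\dtv\big((\omega,Z_{I_i(\omega)}),\,(\omega,Z_{I_i(\tilde\omega)})\big),\]
where $\omega,\tilde\omega$ are conditionally i.i.d.\ given $C$ and independent of $Z$. Conditioning on $(\omega,\tilde\omega)$ and applying Fact~\ref{fact:jak} bounds this by $\delta$.

Now replace the $N$ updates by modified ones, one at a time, starting from the last. The input to the update being replaced is always stationary, so the law of $(X_0,\dots,X_N)$ changes by at most $N\delta$ in total. When all updates are modified, the base components follow the base chain given $X_0$. The law of $X_0$ is unchanged, so the claim follows.
\end{proof}

\subsubsection{Interleaving with a random phase}\label{sec:rows}
Fix a number of \emph{colors} $K$, a block length $n$, and a range $R\geq n$. Let $M=K(2R+1)$. For a \emph{phase} $\phi\in\{0,\dots,n-1\}$, order the pairs $(a,j)\in[K]\times\{-R,\dots,R\}$ first by increasing block number $\lceil(j-\phi)/n\rceil$, then by decreasing color $a$, and then by increasing $j$. Assign $z_1<\dots<z_M$ to the pairs in this order, and write $z^a_j$ for the value assigned to $(a,j)$. The increasing tuple $(z^a_j)_j$ is \emph{row $a$} of $(\phi,z)$.

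Our statistic is $T=z^1_\phi$, the largest value in block $0$. Thus
\begin{equation}\label{eqn:T}
z^a_\phi\leq T<z^a_{\phi+1}\quad\text{for every color }a.
\end{equation}
For an index $r$, let $D=(\phi-r)\bmod n\in\{0,\dots,n-1\}$. Then $r+D$ is the last index of the block containing $r$, and $r+D-n$ is the last index of the previous block. Whenever the indices are in range, it follows that
\begin{equation}\label{eqn:switch}
z^a_r>z^b_{r'}\quad\text{for }a\neq b\text{ and }r'=r+D-n\One{a>b}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm1}}
Let the base be the uniform distribution on the $n$ phases, with every partition consisting of one cell. In the base chain the phases $\phi_0,\phi_1,\dots$ are i.i.d.\ uniform. Lift this system using $K=k$ colors and $R=n(kS+1)$, with update $i$ retaining row $i$. Define
\[r_0=\phi_0,\qquad D_t=(\phi_t-r_{t-1})\bmod n,\qquad r_t=r_{t-1}+D_t-n\One{i_t=k}.\]
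Since $|r_t|\leq n(t+1)$, these indices are in range for $t\leq kS$. We claim that
\begin{equation}\label{eqn:invariant}
T(X_0)\geq z^{\,i_t}_{r_{t-1}}(X_t)\quad\text{for }1\leq t\leq kS.
\end{equation}
For $t=1$ this follows from~\eqref{eqn:T}, because $X_0$ and $X_1$ have the same row $1$. Given the claim for $t$, apply~\eqref{eqn:switch} in the state $X_t$ with $(a,b)=(i_t,i_{t+1})$, noting that $a>b$ exactly when $i_t=k$. Since $X_t$ and $X_{t+1}$ have the same row $i_{t+1}$, this gives the claim for $t+1$.

Fix $s\leq S$, let $N=ks$, and suppose that $T(X_N)\geq T(X_0)$. By~\eqref{eqn:invariant} and~\eqref{eqn:T}, we have $r_{N-1}\leq\phi_N$. The number $r_{N-1}+D_N$ is the least integer that is at least $r_{N-1}$ and congruent to $\phi_N$ modulo $n$. Hence
\[\phi_0+\sum_{t=1}^ND_t-n(s-1)=r_{N-1}+D_N\leq\phi_N<n,\]
and so $\sum_{t=1}^ND_t<ns$.

This last event depends only on the phases. In the base chain, given $\phi_0$, the variables $D_t$ are i.i.d.\ uniform on $\{0,\dots,n-1\}$, so its probability tends to $q_{k,s}$ as $n\to\infty$. Fix $n$ so that this probability is at most $q_{k,s}+\epsilon/4$ for all $s\leq S$. Lemma~\ref{lem:lift} then gives
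\[p_\infty^{(s)}\leq q_{k,s}+\epsilon/4+\Delta(X_0)\ \text{ for all }s\leq S,\qquad\EE{\Delta(X_0)}\leq kS\delta.\]
Take $\delta=\epsilon^2/(8kS)$. By Markov's inequality, the lifted system satisfies the conclusion of the theorem with $\epsilon/2$ in place of $\epsilon$.

Lemma~\ref{lem:coords} converts this system into a Gibbs sampler for some $Q_0$. To obtain strict positivity, mix $Q_0$ with a small multiple of the uniform distribution on the product space, and extend $T$ arbitrarily. As the multiple tends to zero, the update probabilities from each point of the original support converge to their original values. So do the finitely many p-values at such points, which completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm2}}

\paragraph{Lower bound.}
Fix a positive $a$ smaller than the claimed lower bound, so that $a<1$ and $(ksa)^kq_{k,s}<\alpha$. We use a reweighted version of the pyramid example of \citet{RR}. Its states are $0,1,\dots,k$, with mass $a$ at $0$ and mass $(1-a)/k$ at each other state. The $i$-cells are $\{0,i\}$ and singletons. From any state, an update ends at $0$ with probability at most $a/(a+(1-a)/k)\leq ka$.

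Start at $0$, and suppose that an update of type $i\geq2$ ends at $0$ at time $t$. Let $t'<t$ be the previous time at which the state was $0$. The state equals $i$ strictly between $t'$ and $t$, so update $t'+1$ has type $i$. Thus update $t'$ has type $i-1$ and ends at $0$. By iteration, being at $0$ at time $ks$ requires that some update of each of the $k$ types end at $0$. A union bound over the times of these updates bounds the probability by $s^k(ka)^k$.

Now take the product of the pyramid with the system of Theorem~\ref{thm1}. Use the statistic of that theorem when the pyramid is at $0$, and a value below its minimum otherwise. With probability at least $a(1-\epsilon)$, we have $p_\infty\leq(ksa)^k(q_{k,s}+\epsilon)$, which is below $\alpha$ for small $\epsilon$. This proves the lower bound.

\paragraph{Upper bound.}
The main step is the following inequality.

\begin{proposition}\label{prop:return}
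Let $\gamma\in(0,1]$, $\kappa=(1+\gamma)(k+1)$ and $c=(\gamma/(200k))^{k+1}$. For any $Q_0$, any statistic $T$, any measurable set $A$, and $s\geq0$ sweeps in any fixed order of the $k$ coordinates,
\[\PP{X_0\in A,\ X_{ks}\in A,\ T(X_{ks})\geq T(X_0)}\geq c^s\,Q_0(A)^\kappa.\]
\end{proposition}

For $A=\{p_\infty\leq\alpha\}$ the left side is at most $\alpha Q_0(A)$, so $Q_0(A)\leq(c^{-s}\alpha)^{1/(\kappa-1)}$. Take $\gamma=\eta/2$. Then $k\leq\kappa-1\leq(1+\eta)k$, and the upper bound in Theorem~\ref{thm2} follows. Lemma~\ref{lem:finite} extends it to finite $m$.

\begin{proof}[Proof of Proposition~\ref{prop:return}]
We induct on $s$, simultaneously for all sets, statistics and orders. The case $s=0$ is trivial. Let $s\geq1$, relabel the coordinates so that the order is $1,\dots,k$, and assume that $a=Q_0(A)>0$. Let $\cF_j$ be the $\sigma$-field generated by the coordinates other than $j$. If $H\subseteq B\in\cF_j$ and $\tau>0$, then
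\begin{equation}\label{eqn:trim}
Q_0\big\{x\in H:\ \pi_j\big(H\cap\{T\geq T(x)\}\mid x\big)<\tau\big\}\leq\tau\,Q_0(B).
\end{equation}
Indeed, on $H$ the probability inside the braces is the exact conditional p-value, given $\cF_j$, of the statistic equal to $T$ on $H$ and to $-\infty$ elsewhere. The same bound holds with $T\leq T(x)$ in place of $T\geq T(x)$.

\emph{Step 1: finding a scale.} We proceed in stages $\ell=0,1,\dots$. At stage $\ell$, put
\[h=2^{-\ell},\qquad\tau=\frac\gamma{24k}\left(\frac ah\right)^{1+\gamma}.\]
The stage begins with a set $A_\ell\subseteq A$ and sets $B_j\in\cF_j$ satisfying $A_\ell\subseteq B_j$ and $Q_0(B_j)\leq h$ for all $j$. Initially $A_0=A$ and each $B_j$ is the whole space. Set $H_k^+=H_1^-=A_\ell$ and
\begin{align*}
H_{j-1}^+&=\{x\in H_j^+:\ \pi_j(H_j^+\cap\{T\geq T(x)\}\mid x)\geq\tau\},&&j=k,\dots,2,\\
H_{j+1}^-&=\{x\in H_j^-:\ \pi_j(H_j^-\cap\{T\leq T(x)\}\mid x)\geq\tau\},&&j=1,\dots,k-1.
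\end{align*}
Let $G=H_1^+\cap H_k^-$. By~\eqref{eqn:trim}, $Q_0(A_\ell\setminus G)\leq2k\tau h$. By construction, for every $x\in G$ and $i\in[k]$:
\begin{enumerate}
\item[(U)] updates $i+1,\dots,k$ take $x$ into $A\cap\{T\geq T(x)\}$ with probability at least $\tau^{k-i}$;
\item[(D)] updates $i-1,\dots,1$ take $x$ into $A\cap\{T\leq T(x)\}$ with probability at least $\tau^{i-1}$.
\end{enumerate}
Let $B_j'=\{x\in B_j:\pi_j(G\mid x)\geq\tau\}\in\cF_j$, so that $Q_0(G\setminus B_j')\leq\tau h$. If $Q_0(B_i')>h/2$ for some $i$, stop. Otherwise, begin the next stage with the sets $B_j'$ and with $A_{\ell+1}=G\cap\bigcap_jB_j'$.

A stage discards mass at most $3k\tau h=(\gamma a/8)(a/h)^\gamma$. Over all stages with $h\geq a/2$, these losses sum to at most
\[\frac{\gamma a}8\cdot\frac{2^\gamma}{1-2^{-\gamma}}\leq\frac a2.\]
If we reached the first stage with $h<a/2$, we would have $a/2\leq Q_0(A_\ell)\leq h$, a contradiction. So the procedure stops. Fix $h,\tau,G,i$ and $B_i'$ from the final stage.

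\emph{Step 2: removing one sweep.} For $x\in B_i'$, let $T'(x)$ be the smallest median of $T$ under $\pi_i(\cdot\mid x)$ conditioned on $G$. Put $T'=0$ elsewhere. This statistic is $\cF_i$-measurable. The updates leading from time $i$ to time $u=i+k(s-1)$ form $s-1$ sweeps in a rotated order. By induction, the event
\[E=\{X_i\in B_i',\ X_u\in B_i',\ T'(X_u)\geq T'(X_i)\}\]
has probability at least $c^{s-1}(h/2)^\kappa$.

Let $Y$ and $Y'$ be obtained from $X_i$ and $X_u$ by deleting coordinate $i$. The event $E$ depends only on $(Y,Y')$. Given $(Y,Y')$, the paths $(X_{i-1},\dots,X_0)$ and $(X_u,\dots,X_{ks})$ are independent, and they start from $Q_0(\cdot\mid Y)$ and $Q_0(\cdot\mid Y')$ respectively. (This also holds for $s=1$, when $Y=Y'$.) The first path follows updates $i-1,\dots,1$, because each update is reversible. The second follows updates $i+1,\dots,k$.

On $E$, each of the events $\{X_{i-1}\in G,\ T(X_{i-1})\leq T'(X_i)\}$ and $\{X_u\in G,\ T(X_u)\geq T'(X_u)\}$ has conditional probability at least $\tau/2$. Using (U) and (D), with conditional probability at least $\tau^{k+1}/4$ we have $X_0,X_{ks}\in A$ and
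\[T(X_0)\leq T'(X_i)\leq T'(X_u)\leq T(X_{ks}).\]
The probability in the proposition is therefore at least
\[c^{s-1}\Big(\frac h2\Big)^\kappa\,\frac{\tau^{k+1}}4=c^{s-1}\,2^{-\kappa-2}\Big(\frac\gamma{24k}\Big)^{k+1}a^\kappa\geq c^sa^\kappa,\]
where the last step uses $\kappa+2\leq3(k+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm3}}
We write $v^{\mathrm R}$ for the reversal of a word $v$. The claims about finite $m$ follow from Lemma~\ref{lem:finite}.

\paragraph{One palindrome.}
A palindrome is equivalent to a word $vv^{\mathrm R}$. Since each update is reversible, the two endpoints are conditionally i.i.d.\ given the state reached after $v$. The kernel is thus forward--backward. Powers of palindromes are palindromes, so (a) follows from~\eqref{eqn:BR}.

\paragraph{Two palindromes.}
If $u$ and $v$ are palindromes, then $(uv)^s$ is the concatenation of the palindromes $(uv)^{s-1}u$ and $v$. Let $X,X',X''$ be the states before, between and after these two palindromes. Put $A=\{p_\infty\leq\alpha\}$, $a=Q_0(A)$, and
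\[g(x)=\PP{T(X'')\geq T(x)\mid X'=x}.\]
By~\eqref{eqn:BR}, the set $A_t=A\cap\{g>t\}$ has mass at least $a-2t$. Since $X$ and $X'$ are conditionally i.i.d., they are exchangeable, and $\PP{X,X'\in A_t}\geq Q_0(A_t)^2$. Therefore
\begin{align*}
\alpha a&\geq\EE{\One{X\in A,\ T(X')\geq T(X)}\,g(X')}\\
&\geq\tfrac12\,\EE{\One{X,X'\in A}\min\{g(X),g(X')\}}\\
&=\tfrac12\int_0^1\PP{X,X'\in A_t}\,\mathrm dt\ \geq\ \tfrac12\int_0^{a/2}(a-2t)^2\,\mathrm dt=\frac{a^3}{12}.
\end{align*}
This gives the upper bound in (b). The lower bound is proved in Appendix~\ref{app:poly}.

\paragraph{All other scans.}
We will build a base system that converts the asymmetry of $w$ into a net circulation among three colors, and then lift it as before.

\emph{Step 1: a word that occurs in only one direction.} We may assume that $w$ is reduced. It has at least two letters. Let $v=w$ if the first and last letters of $w$ differ, and otherwise let $v$ be $w$ without its last letter. Write $v=v_1\cdots v_L$. The infinite word $vvv\cdots$ is reduced, and $w^s$ is equivalent to its prefix of length $Ls$ or $Ls+1$.

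We claim that $v^{\mathrm R}$ does not occur as a consecutive subword of $vvv\cdots$. If it did, we could write $v=xy$ with $v^{\mathrm R}=yx$, which forces $x$ and $y$ to be palindromes. Neither is empty, as $v_1\neq v_L$. Then either $w=xy$, or $w=xyv_1$ is equivalent to $x\,(v_1yv_1)$ because $x$ ends in $v_1$. Both contradict the assumption of case (c). The claim also shows that $L\geq3$. From now on we use the scan $vvv\cdots$.

\emph{Step 2: the base.} Fix $0<\lambda<2^{-L}/L$. Take \emph{light} sites $y_1,\dots,y_{L-1}$ of weight $\lambda$ and \emph{heavy} sites $d_2,\dots,d_{L-1}$ of weight $1-2\lambda$. Normalize the weights to a distribution, and let $\mu_0$ be the resulting mass of a light site. For $2\leq j\leq L-1$, give the triple $\{y_{j-1},y_j,d_j\}$ the label $v_j$. Triples with the same label are disjoint.

Call a site \emph{$i$-outer} if it lies in no triple labeled $i$. Give each pair $(y,i)$ with $y$ an $i$-outer site a color: $(y_1,v_1)$ has color $1$, $(y_{L-1},v_L)$ has color $2$, and all other such pairs have color $3$.

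A base state is a site together with an independent uniform phase in $\{0,\dots,n-1\}$, where $n$ will be chosen below. Each triple labeled $i$, with a fixed phase, is an $i$-cell. All states with an $i$-outer site, if there are any, form one more $i$-cell.

Let $\sigma_t$ be the site at time $t$. The sites form a Markov chain whose law does not depend on $n$. Call time $t$ \emph{outer} if $\sigma_{t-1}$, or equivalently $\sigma_t$, is $i_t$-outer. The phase is redrawn independently at outer times and is unchanged at other times. Two consecutive outer times $t<t'$ bound an \emph{excursion of type $(a,b)$}, where $a$ is the color of $(\sigma_t,i_t)$ and $b$ is the color of $(\sigma_{t'-1},i_{t'})$.

\emph{Step 3: circulation.} The triples connect all sites, and any update can leave the site unchanged. So the transition matrix for one period is irreducible, and the two-sided stationary site process is ergodic under the shift by $L$. In particular, outer times occur infinitely often in both directions.

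Let $\rho_{ab}$ be the expected number of excursions of type $(a,b)$ that start in a given period. By stationarity, this is also the expected number that end in a given period. As $\sigma_{t-1}$ and $\sigma_t$ have the same law, $\sum_b\rho_{ab}=\sum_b\rho_{ba}$ for each color $a$. Hence
\begin{equation}\label{eqn:flux}
F:=\rho_{12}-\rho_{21}=\rho_{23}-\rho_{32}=\rho_{31}-\rho_{13}.
\end{equation}
We show that $F>0$. Moving along $y_1,\dots,y_{L-1}$ while the scan spells $v$ is an excursion of type $(1,2)$, so $\rho_{12}\geq\mu_0\lambda^{L-2}$.

An excursion of type $(2,1)$ must travel from $y_{L-1}$ to $y_1$. It cannot visit a heavy site on the way, since the next update would end it with color $3$. Each update within a triple changes the index of a light site by at most one, so there are at least $L-2$ such updates. If there were exactly $L-2$, then these updates and the two bounding ones would spell $v^{\mathrm R}$, contrary to Step~1. Thus the first $L-1$ updates after the start all take place within triples and all choose light sites. There are $L$ possible starting times in a period, so
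\[\rho_{21}\leq L\mu_0(2\lambda)^{L-1}<\mu_0\lambda^{L-2}\leq\rho_{12}.\]
We now fix $n>L/F$.

\emph{Step 4: drift.} Define a marker $r$, initially equal to the phase at time $0$. At the end of an excursion of type $(a,b)$ during which the phase was $\phi$, leave $r$ unchanged if $a=b$. Otherwise add $D-n\One{a>b}$ to $r$, where $D=(\phi-r)\bmod n$. Let $r_N$ be the marker at time $N$.

In the base chain, given all the sites and the initial phase, the successive values of $D$ are i.i.d.\ uniform. For $a\neq b$ the mean increment is $\frac n2\,\mathrm{sign}(b-a)-\frac12$. By the ergodic theorem and the strong law of large numbers, almost surely
\[\lim_{N\to\infty}\frac{r_N}{N/L}=\sum_{a\neq b}\rho_{ab}\Big(\frac n2\,\mathrm{sign}(b-a)-\frac12\Big)\geq\frac{nF-L}2>0,\]
where we used~\eqref{eqn:flux} and $\sum_{a,b}\rho_{ab}\leq L$. The base is finite with positive masses. Hence, for all sufficiently large $N$, the event $\{r_N<n\}$ has probability at most $\alpha/2$ from every initial base state.

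\emph{Step 5: lifting.} Fix such an $N$, and lift the base using the interleaving and statistic of Section~\ref{sec:rows}, with $K=3$ and $R=n(N+1)$. Within a triple, an update retains all of $z$. At an $i$-outer site $y$, update $i$ retains the row whose color is that of $(y,i)$. All rows have the same length, so this is a legitimate lift. The pair $(\phi,z)$, and with it $T$, changes only at outer times.

At each outer time $t\leq N$, the value $T(X_0)$ is at least the entry with index $r_t$ in the retained row. This holds at the first outer time by~\eqref{eqn:T}, and it is preserved across each excursion by~\eqref{eqn:switch}. If $r_N\geq n$, then an outer time has occurred, and the last retained row is a row of $X_N$. By~\eqref{eqn:T}, it follows that $T(X_0)>T(X_N)$.

Lemma~\ref{lem:lift} now gives $p_\infty\leq\alpha/2+\Delta(X_0)$, so $\PP{p_\infty\leq\alpha}\geq1-2N\delta/\alpha$. Applying Lemma~\ref{lem:coords} and letting $\delta\to0$ proves (c).\qed

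\section{Discussion}
For deterministic Gibbs scans, the forward--backward construction of \citet{BR} is the only way to obtain validity up to a constant factor for all nulls and statistics. Two palindromes still give a square-root bound. Any other periodic order can fail completely, even though each of its updates is an exact conditional draw. The practical remedy is inexpensive: sweep forward and then backward.

\paragraph{Relation to MCMC significance tests.}
The constructions of \citet{BC} are exactly valid and use the reversed chain, so our counterexamples do not affect them. The factor of $2$ in~\eqref{eqn:BR} is related to the bounds on averaged p-values of \citet{Rus} and \citet{Meng}. \citet{CFP} prove a square-root bound for the rank of the data along one trajectory of a reversible chain. Their bound concerns serial sampling, whereas the square root in Theorem~\ref{thm3} arises from irreversibility under parallel sampling.

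\paragraph{Relation to work on scan order.}
\citet{RR} and \citet{HDMR} show that the update order can change the mixing time by polynomial factors. We borrowed the pyramid from the former. The latter use a light bridge state whose crossings depend on the scan order, and the light sites in the proof of Theorem~\ref{thm3}(c) play a similar role. Factorizations into palindromes are a familiar topic in combinatorics on words \citep{FPZ}, and the facts about them used here are elementary.

\paragraph{Relation to indistinguishable sequences.}
Fact~\ref{fact:jak} is due to \citet{Jak}. \citet{JSC} use it to schedule the moves of a game without revealing their order to the players. We use it to hide the interleaving from a Gibbs update. The source of the drift is a discrete form of the classical fact that translation numbers of circle maps are not additive under composition; see \citet{Ghys}.

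\paragraph{Limitations.}
These are worst-case results, and the null distribution in Theorem~\ref{thm1} is chosen after the horizon $S$. For any fixed strictly positive null on a finite space, the sampler eventually mixes and the test becomes approximately valid. Moreover, the integers in Fact~\ref{fact:jak} have tower-type size. Our examples thus rule out a general guarantee, but they do not show that such extreme failures are common in applications. We have not optimized the constants in the upper bounds.

\paragraph{Open questions.}
We do not know how small a state space can exhibit complete failure with three coordinates, or whether $q_{k,s}$ is the exact threshold for complete failure after many sweeps. For two coordinates, it remains open whether the worst-case error approaches $2\alpha$ as the number of sweeps grows, for fixed $\alpha<1/2$.

\begin{thebibliography}{99}
\bibitem[Barber and Ramdas(2026)]{BR} R.~F. Barber and A.~Ramdas. Monte Carlo testing: non-asymptotic guarantees without joint exchangeability. arXiv:2607.23010, 2026.
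\bibitem[Besag and Clifford(1989)]{BC} J.~Besag and P.~Clifford. Generalized Monte Carlo significance tests. \emph{Biometrika}, 76:633--642, 1989.
\bibitem[Chikina et~al.(2017)]{CFP} M.~Chikina, A.~Frieze, and W.~Pegden. Assessing significance in a Markov chain without mixing. \emph{Proceedings of the National Academy of Sciences}, 114:2860--2864, 2017.
\bibitem[Frid et~al.(2013)]{FPZ} A.~E. Frid, S.~Puzynina, and L.~Q. Zamboni. On palindromic factorization of words. \emph{Advances in Applied Mathematics}, 50:737--748, 2013.
\bibitem[Ghys(2001)]{Ghys} \'E.~Ghys. Groups acting on the circle. \emph{L'Enseignement Math\'ematique}, 47:329--407, 2001.
\bibitem[He et~al.(2016)]{HDMR} B.~He, C.~De~Sa, I.~Mitliagkas, and C.~R\'e. Scan order in Gibbs sampling: models in which it matters and bounds on how much. In \emph{Advances in Neural Information Processing Systems}, 2016. arXiv:1606.03432.
\bibitem[Hemerik and Goeman(2018)]{HG} J.~Hemerik and J.~Goeman. Exact testing with random permutations. \emph{Test}, 27:811--825, 2018.
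\bibitem[Jakobsen(2015)]{Jak} S.~K. Jakobsen. A numbers-on-foreheads game. In \emph{Mathematical Foundations of Computer Science}, 2015.
\bibitem[Jakobsen et~al.(2016)]{JSC} S.~K. Jakobsen, T.~B. S{\o}rensen, and V.~Conitzer. Timeability of extensive-form games. In \emph{Innovations in Theoretical Computer Science}, 2016. arXiv:1502.03430.
\bibitem[Meng(1994)]{Meng} X.-L. Meng. Posterior predictive $p$-values. \emph{Annals of Statistics}, 22:1142--1160, 1994.
\bibitem[Roberts and Rosenthal(2015)]{RR} G.~O. Roberts and J.~S. Rosenthal. Surprising convergence properties of some simple Gibbs samplers under various scans. \emph{International Journal of Statistics and Probability}, 5(1), 2015.
\bibitem[R\"uschendorf(1982)]{Rus} L.~R\"uschendorf. Random variables with maximum sums. \emph{Advances in Applied Probability}, 14:623--632, 1982.
\end{thebibliography}

\appendix
\section{Additional proofs}

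\subsection{Proof of Lemma~\ref{lem:coords}}\label{app:coords}
Join two states of $\Omega$ if they share a cell of some partition. Choose a root in each connected component, and let $b(\omega)$ be the root of the component of $\omega$. Let $e_\omega$ denote the standard basis vectors of $\mathbb{F}_2^\Omega$, and let $U_i$ be the subspace of vectors whose entries sum to zero on every $i$-cell. Then $e_\omega+e_{\omega'}\in U_i$ exactly when $\omega$ and $\omega'$ share an $i$-cell. Summing along a path from $b(\omega)$ to $\omega$ shows that the equation
\[h_1+\dots+h_k=e_\omega+e_{b(\omega)},\qquad h_i\in U_i,\]
has a solution. By linearity, the number of solutions does not depend on $\omega$.

Draw $\omega\sim\mu$, draw a uniform solution, and let the $i$th coordinate of $X$ be $(b(\omega),h_i)$. Let $Q_0$ be the law of $X$. The equation recovers $\omega$ from $X$, which defines $\psi$. On its support, $Q_0(x)$ is proportional to $\mu(\psi(x))$.

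Fix $x$ in the support with $\psi(x)=\omega$, and hold all coordinates other than $i$ fixed. Since $k\geq2$, this fixes the root. A point $x'$ of the support that has these coordinates and satisfies $\psi(x')=\omega'$ must have $h_i'=h_i+e_\omega+e_{\omega'}$. There is exactly one such point if $\omega'$ is in the $i$-cell of $\omega$, and none otherwise. Hence $\psi$ sends $\pi_i(\cdot\mid x)$ to $\mu$ conditioned on that cell.\qed

\subsection{Proof of the lower bound in Theorem~\ref{thm3}(b)}\label{app:poly}
We use the standard device of taking tensor powers. Assume that $w=w_1\cdots w_N$ is reduced and is not a palindrome. Give $\{0,\dots,N\}$ the uniform distribution. Let the $i$-cells be the pairs $\{t-1,t\}$ with $w_t=i$, together with singletons. The scan can take $0$ to $N$. It cannot take $N$ to $0$, since that would require $w=w^{\mathrm R}$.

Let $f$ be the complex function $\mathbf{1}_{\{0\}}+\sqrt{-1}\,\mathbf{1}_{\{N\}}$ minus its mean. Writing $X,X'$ for the states before and after the scan, the number $\zeta=\mathbb{E}[\overline{f(X)}f(X')]$ has imaginary part $\PP{X=0,X'=N}>0$. So some power $\zeta^\ell$ has negative real part. On the $\ell$-fold product system, either the real or the imaginary part of $f^{\otimes\ell}$ is then a real function $g$ with
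\[\EE{g(X)}=0,\qquad\EE{g(X)g(X')}<0.\]
Rescale it so that $|g|<1/2$. Attach to each state $x$ a bit $\xi$ that equals $1$ with probability $1/2+g(x)$, and replace each cell $C$ by $C\times\{0,1\}$. Then $\PP{\xi=1}=1/2$, while
\[\beta:=\PP{\xi'=1\mid\xi=1}=\tfrac12+2\,\EE{g(X)g(X')}\in(0,\tfrac12).\]

Finally, take the $j$-fold product of this system, and let $T$ be the indicator that all $j$ bits equal $1$. Then $\PP{T=1}=2^{-j}$ and $\EE{p_\infty\mid T=1}=\beta^j$. By Markov's inequality,
\[\PP{p_\infty\leq2\beta^j}\geq2^{-j-1}.\]
Given $\alpha\in(0,1]$, choose the least $j$ with $2\beta^j\leq\alpha$. With $\theta=\log2/\log(1/\beta)<1$, Lemma~\ref{lem:coords} gives $W(w;\alpha)\geq\frac12(\alpha\beta/2)^\theta$, as required.\qed

\end{document}
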